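\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sos}{\operatorname{sos}}

\title{The sum-of-squares degree of maximum likelihood clustering in a dense stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming certifies the best clustering of a random graph when the signal is strong enough to reveal the planted clusters.
With less signal, one might compensate by solving a larger program.
We determine how much larger it must be within the sum-of-squares hierarchy.
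Our setting is maximum likelihood estimation, with no balance constraint, in the two-community stochastic block model with edge probabilities $\frac12(1\pm\sqrt{(c\log n)/n})$, for which the exact recovery threshold is $c=2$.
For every fixed $0<c<1$, we prove that with high probability, the least degree at which the hierarchy is tight is $n^{1-c+o(1)}$.
For $1<c<2$, it is $4$.
The lower bounds rely on no hardness assumption.
\end{abstract}

\section{Introduction}

A convex relaxation of a clustering problem does more than propose clusters: when it is tight, it proves that no better clusters exist.
The cost of this proof is the size of the program.
Mixon and Xie~\cite{MixonX} argued that this cost ought to fall steadily as the signal in the data grows.
As evidence, they showed that well above the exact recovery threshold of the stochastic block model, it is enough to solve a semidefinite program on a random induced subgraph.
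Abdalla and Bandeira~\cite{AbdallaB} later confirmed the sampling rate that they conjectured.
These results shrink a program that was tight to begin with.
They do not treat weaker signals, and they do not show that a larger program is ever necessary.
In this paper, we take up the underlying quantitative question:
\begin{center}
\textit{How large a semidefinite program does a given amount of signal require?}
\end{center}
We answer this question for the sum-of-squares hierarchy in a dense model, with upper and lower bounds whose exponents match.

We begin with the \textbf{stochastic block model}.
A graph $G\sim\mathsf{SBM}(n_1,n_2,p,q)$ has $n=n_1+n_2$ vertices in two planted communities of sizes $n_1$ and $n_2$.
Edges appear independently, with probability $p$ inside a community and probability $q$ across.
Throughout, we fix a signal strength $c>0$ and take
\begin{equation}
\label{eq.model}
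p=\frac{1+\epsilon}{2},
\qquad
q=\frac{1-\epsilon}{2},
\qquad
\epsilon:=\sqrt{\frac{c\log n}{n}}.
\end{equation}
Let $B$ have zero diagonal, with $B_{vw}=1$ for edges and $B_{vw}=-1$ for non-edges.
When the community sizes are not prescribed, the maximum likelihood clustering solves
\begin{equation}
\label{eq.mle}
\text{maximize}
\quad
x^\top Bx
\quad
\text{subject to}
\quad
x\in\{\pm1\}^n.
\end{equation}
We write $\opt(B)$ for the value of this program.
Its standard relaxation is the program of Abbe, Bandeira and Hall~\cite{AbbeBH}, which is also the starting point of~\cite{MixonX}:
\begin{equation}
\label{eq.sdp}
\text{maximize}
\quad
\tr(BX)
\quad
\text{subject to}
\quad
\diag(X)=1,
\quad
X\succeq0.
\end{equation}

\begin{proposition}[\cite{Bandeira,MosselNS}]
\label{prop.known}
Draw $G\sim\mathsf{SBM}(n/2,n/2,p,q)$ with $p$ and $q$ as in \eqref{eq.model}.
\begin{itemize}
\item[(a)]
If $c>2$, then \eqref{eq.sdp} recovers the planted communities with probability $1-o(1)$.
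\item[(b)]
If $c<2$, then no estimator recovers them with probability $1-o(1)$.
\end{itemize}
\end{proposition}

For $c<2$, the maximizer of \eqref{eq.mle} still labels almost every vertex correctly, but it has no explicit description.
Whether relaxations can be tight in such noisy regimes is a question raised in~\cite{BandeiraKS}.
To study it, we enlarge \eqref{eq.sdp} using the \textbf{sum-of-squares hierarchy}.
A \textit{pseudo-expectation of level $k$} (or degree $2k$) is a linear functional $\pE$ on the functions $\{\pm1\}^n\to\mathbb{R}$ of degree at most $2k$ such that $\pE1=1$ and $\pE f^2\geq0$ whenever $\deg f\leq k$.
Let $\sos_k(B)$ denote the maximum of $\pE[x^\top Bx]$ over all such $\pE$.
This is a semidefinite program of order $\sum_{j\leq k}\binom{n}{j}$, and level $1$ is \eqref{eq.sdp}.
We measure the cost of an instance by
\[
k^*(B):=\min\{k\geq1:\sos_k(B)=\opt(B)\}.
\]
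Our main result (Theorem~\ref{thm.main}) states that under \eqref{eq.model}, for any community sizes, it holds with probability $1-o(1)$ that
\[
k^*(B)=
\left\{\begin{array}{ll}
1&\text{if }c>2\\
2&\text{if }1<c<2\\
n^{1-c+o(1)}&\text{if }0<c<1.
\end{array}\right.
\]
The first line is Proposition~\ref{prop.known}(a), and our main contribution is the last line.
It says that the smallest tight program in the hierarchy has order $\exp(n^{1-c+o(1)})$, so that the exponent falls linearly with the signal until it reaches zero.

To see where this exponent comes from, define the \textit{margin} of a vertex $v$ under a labeling $x$ by $h_v(x):=x_v(Bx)_v$, and put
\[
\nu:=n^{(1-c)/2}.
\]
At the optimum, roughly $\nu h$ vertices have margin at most $h$.
Together they can shift a margin by about $\sqrt{\nu h}$, and so they interact strongly when $h\lesssim\nu$.
This leaves a core of about $\nu^2$ undecided vertices.
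For the upper bound, we show that it suffices to enumerate the labelings of sets of this size.
For the lower bound, we construct a pseudo-expectation that scrambles part of the core at a cost of $O(\nu)$ per vertex, and then lets vertices of larger margin respond.
Each vertex of margin $h$ pays back about $t/h$ per scrambled vertex, where $t$ is an efficiency parameter; this imitates the Onsager reaction term of spin glass theory~\cite{TAP}.
The total is a harmonic sum of order $t\nu\log n$.
We achieve $t\asymp(\log\log n)/\log n$, which is just enough to exceed the cost.

Several lines of work are related.
The analysis of \eqref{eq.sdp} and its variants in~\cite{AbbeBH,Bandeira,HajekWX} certifies the planted clustering, and so it stops at the exact recovery threshold.
Boppana~\cite{Boppana} and Coja-Oghlan~\cite{CojaOghlan} certify optimal bisections under conditions that, in our scaling, ask for $c$ to be a large constant.
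Our upper bound is close in spirit to the subexponential algorithms for sparse PCA in~\cite{DingKWB}.
Our lower bound uses pseudo-calibration~\cite{BarakEtal} together with the idea of quietly planting a better solution~\cite{BandeiraKW}.
What we plant is a hidden non-Gaussian direction.
For Gaussian versions of that problem, sum-of-squares lower bounds were proved in~\cite{GhoshEtal} for a specific hidden law at degree a small power of the dimension, and in~\cite{DiakonikolasKPP} for general laws at sublogarithmic degree.
We need nearly linear degree.
We obtain it by approximating a positive semidefinite function by low-degree squares.
This method originates with Lee, Raghavendra and Steurer~\cite{LeeRS}, whose lower bounds were recently made exponential~\cite{BoundedInd,KothariL}.
In particular, our Lemma~\ref{lem.transfer} has the same outline as the approximation theorem in~\cite{BoundedInd}: split a noisy function into a smoothed square and a positive semidefinite remainder, and then truncate.
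We give a self-contained proof, since we need the noise rate $t$ above.

In Section~2, we count the vertices of small margin, and in Section~3, we use this count to build certificates.
Section~4 gives a criterion for positivity, which Section~5 applies to construct pseudo-expectations.
We prove the main result in Section~6 and close with a discussion in Section~7.
Throughout, $C$ and the constants hidden by $\lesssim$ and $\asymp$ depend only on the fixed parameters, $C$ may change from line to line, and $\|\cdot\|$ denotes the Euclidean or spectral norm.

\section{Margins at the optimum}

Conjugating $B$ by a diagonal sign matrix changes neither $\opt(B)$ nor $\sos_k(B)$.
We may therefore assume that the planted labeling is the all-ones vector, so that the entries of $B$ above the diagonal are independent signs with mean $\epsilon$.
Put $S(x):=\{v:x_v=-1\}$.
We always choose the sign of a maximizer so that $|S(x)|\leq n/2$.
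We also put
\[
n_0:=n^{1-c/5},
\qquad
\rho:=\nu/\epsilon.
\]

\begin{lemma}
\label{lem.basic}
With probability $1-o(1)$, the following hold:
\begin{itemize}
\item[(a)]
$\|B-\E B\|\leq3\sqrt{n}$.
\item[(b)]
For every $m\leq n$, every submatrix of $B$ with at most $m$ rows and at most $m$ columns has norm at most $C\sqrt{m\log n}$.
\item[(c)]
Every maximizer $x$ of \eqref{eq.mle} has $|S(x)|\leq n_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the usual bound for Wigner matrices.
A fixed $m\times m$ submatrix of $B-\E B$ has norm at most $C(\sqrt{m}+u)$ with probability at least $1-4e^{-u^2}$ (see Section~4.4 in~\cite{Vershynin}), and the same submatrix of $\E B$ has norm at most $\epsilon m\leq\sqrt{cm\log n}$.
A union bound gives (b).
If $x$ is a maximizer with $|S(x)|=j$, then the entries of $B$ between $S(x)$ and its complement have nonpositive sum.
By Hoeffding's inequality, this has probability at most $e^{-\epsilon^2j(n-j)/2}\leq n^{-cj/4}$.
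Since $\binom{n}{j}\leq(en^{c/5})^j$ for $j>n_0$, we obtain (c).
\end{proof}

Call $x$ \textit{locally optimal} if all of its margins are nonnegative.
Every maximizer is locally optimal, and we will control all locally optimal labelings near the planted one by a first moment calculation in the tradition of~\cite{TanakaE}.
The obstacle is that any two margins share an edge.
To handle this, we use a theorem of Efron~\cite{Efron}: if $\Phi$ is a coordinatewise nondecreasing function of independent signs, then its conditional expectation given their sum is nondecreasing in the sum.
Consequently, its conditional expectation given the sums of several disjoint groups is nondecreasing in each sum.
In what follows, $\nabla\varphi(y):=\varphi(y+1)-\varphi(y-1)$.

\begin{lemma}
\label{lem.decouple}
Place independent nonconstant random signs $b_e$ on the edges of the complete graph, and put $h_v:=\sum_{e\ni v}b_e$.
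Let $\varphi\colon\mathbb{R}\to[0,1]$ be nondecreasing and log-concave with $\E\varphi(h_v)>0$, and put $\delta_v:=\max_{e\ni v}\E\nabla\varphi(h_v-b_e)/\E\varphi(h_v)$.
Then
\[
\E\prod_v\varphi(h_v)
\leq\exp\bigg(\Big(\sum_v\delta_v\Big)^2\bigg)\prod_v\E\varphi(h_v).
\]
\end{lemma}

\begin{proof}
We split the edges one at a time, giving the two endpoints independent copies of the sign.
This preserves the law of each $h_v$, and at the end the $h_v$ are independent.
Let $Z$ and $Z'$ denote the values of $\E\prod_v\varphi(h_v)$ just before and just after we split $e=uv$.
It suffices to show that $Z\leq(1+\delta_u\delta_v)Z'$.

Put $y_u:=h_u-b_e$, $y_v:=h_v-b_e$, $\bar\varphi(y):=\E\varphi(y+b_e)$, and $\Phi:=\E[\prod_{w\neq u,v}\varphi(h_w)\,|\,y_u,y_v]$.
Then
\[
Z'=\E[\Phi\,\bar\varphi(y_u)\bar\varphi(y_v)],
\qquad
Z-Z'=\tfrac14\operatorname{Var}(b_e)\cdot\E[\Phi\,\nabla\varphi(y_u)\nabla\varphi(y_v)].
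\]
The variables $y_u$ and $y_v$ are sums of disjoint groups of signs, and so they are independent and $\Phi$ is nondecreasing.
By log-concavity, $\nabla\varphi/\bar\varphi$ is nonincreasing where $\bar\varphi>0$, and $\nabla\varphi$ vanishes elsewhere.
Apply Harris's inequality to the product measure obtained by tilting the law of $(y_u,y_v)$ by $\bar\varphi(y_u)\bar\varphi(y_v)$.
This gives
\[
\frac{\E[\Phi\,\nabla\varphi(y_u)\nabla\varphi(y_v)]}{Z'}
\leq\frac{\E\nabla\varphi(y_u)}{\E\bar\varphi(y_u)}\cdot\frac{\E\nabla\varphi(y_v)}{\E\bar\varphi(y_v)}
\leq\delta_u\delta_v.
\qedhere
\]
\end{proof}

We can now count the vertices of small margin.
For our lower bound, it is important that part (b) loses only a constant factor.

\begin{lemma}
\label{lem.margins}
Fix $c\in(0,2)$ and $\eta\in(0,c/4)$, and put $\bar\nu:=\nu n^\eta$.
There is a constant $C_0$ such that with probability $1-o(1)$, every maximizer $x$ of \eqref{eq.mle} satisfies the following:
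\begin{itemize}
\item[(a)]
$|S(x)|\lesssim\rho$.
\item[(b)]
If $C_0(\nu+\nu^{-1}\log n)\leq h\leq1/\epsilon$, then at least $\nu h/C_0$ vertices have margin at most $h$.
\item[(c)]
For every $j\geq\bar\nu^2$, the $j$th smallest margin is at least $\min\{j/\bar\nu,10\sqrt{n}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We start with a local estimate.
Let $X$ be a sum of $n-O(n_0)$ independent signs with means $\pm\epsilon$, of which all but $O(n_0)$ have mean $\epsilon$.
Then $\E e^{-\epsilon X}=(1+o(1))n^{-c/2}$.
After tilting by $e^{-\epsilon X}$, the sum has mean $o(\sqrt{n})$ and variance $(1+o(1))n$.
By the local limit theorem, for $y$ of the same parity as $X$, we have
\begin{equation}
\label{eq.local}
\PP\{X=y\}\lesssim\frac{\nu}{n}e^{\epsilon y}\ \text{ for all }y,
\qquad
\PP\{X=y\}\asymp\frac{\nu}{n}e^{\epsilon y}\ \text{ for }|y|\leq\sqrt{n}.
\end{equation}
In particular, $\PP\{X\leq y\}\asymp\rho/n=o(1)$ for $|y|\leq1/\epsilon$.

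Let $X_i$ denote a sum of $n-1$ such signs, exactly $i$ of which have mean $-\epsilon$.
Fix $x$ with $|S(x)|=i\leq n_0$.
Then $h_v(x)$ is distributed as $X_i$ for $v\notin S(x)$, and as $-X_{i-1}$ for $v\in S(x)$.
We apply Lemma~\ref{lem.decouple} to the signs $x_vx_wB_{vw}$, with $\varphi$ equal to one of
\[
\varphi_0(y):=1_{\{y\geq0\}},
\qquad
\varphi_h(y):=1_{\{y\geq0\}}\cdot e^{\min\{y/h,1\}-1}
\quad(4\leq h\leq1/\epsilon).
\]
In each case, $\varphi_0/e\leq\varphi\leq\varphi_0$, while $\nabla\varphi$ is supported on $[-1,1/\epsilon+1]$ and sums to at most $1$ over each parity class.
By \eqref{eq.local}, every numerator in the definition of $\delta_v$ is $O(\nu/n)$.
Thus $\delta_v\lesssim w_v$, where $w_v:=\epsilon$ for $v\in S(x)$ and $w_v:=\nu/n$ otherwise.
Next, put $\alpha_i:=\E\varphi(-X_i)$ and $\beta_i:=\E\varphi(X_i)$.
Then $\beta_i\leq\beta_0\leq1$.
Changing the mean of one sign shows that $\alpha_{i+1}-\alpha_i\lesssim\epsilon\nu/n\asymp\epsilon^2\alpha_0$, and so $\alpha_i\leq\alpha_0e^{C\epsilon^2i}$.
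All together,
\[
\E\prod_v\varphi(h_v(x))
\leq\alpha_0^i\beta_0^{n-i}\exp(C\nu^2+C\epsilon^2i^2).
\]

For (a), take $\varphi=\varphi_0$.
Since $\alpha_0\asymp\rho/n$ and $\epsilon^2n_0=o(1)$, the expected number of locally optimal $x$ with $C_1\rho<|S(x)|\leq n_0$ is at most $e^{C\nu^2}\sum_{i>C_1\rho}(C\rho/i)^i$.
This is $o(1)$ for a large constant $C_1$, because $\rho\to\infty$ and $\nu^2=o(\rho)$.
With Lemma~\ref{lem.basic}(c), this proves (a).
From now on, we only consider $x$ with $|S(x)|\leq C_1\rho$.
For these, $\epsilon^2i^2\lesssim\nu^2$, and so
\[
\sum_x\E\prod_v\varphi(h_v(x))\leq e^{C\nu^2}(\alpha_0+\beta_0)^n.
\]
For $\varphi_0$, we have $\alpha_0+\beta_0=1+\PP\{X_0=0\}\leq1+C\nu/n$.
For $\varphi_h$, this sum is smaller by at least $(1-e^{-1/2})\PP\{0<X_0\leq h/2\}\gtrsim\nu h/n$.
Therefore,
\begin{equation}
\label{eq.first moment}
\sum_x\PP\{x\text{ locally optimal}\}\leq e^{C(\nu^2+1)},
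\qquad
\sum_x\E\prod_v\varphi_h(h_v(x))\leq e^{C(\nu^2+1)-\nu h/C}.
\end{equation}

For (b), suppose $x$ is locally optimal and at most $2\nu h/C_0$ of its margins are at most $h$.
Then $\prod_v\varphi_h(h_v(x))\geq e^{-2\nu h/C_0}$.
If $C_0$ is large and $\nu h\geq\frac12C_0(\nu^2+\log n)$, then \eqref{eq.first moment} and Markov's inequality show that such an $x$ exists with probability at most $1/n$.
A union bound over integer values of $h$ gives (b).

For (c), it suffices to treat $\bar\nu^2\leq j\leq\lceil10\sqrt{n}\bar\nu\rceil$.
Note that $j\leq n_0$ and that $y:=\min\{j/\bar\nu,10\sqrt{n}\}\geq1$.
Fix $x$ and a set $U$ of $j$ vertices, and condition on the entries of $B$ inside $U$.
Call $v\in U$ \textit{tame} if these entries contribute at most $1/\epsilon$ in absolute value to $h_v(x)$.
By Lemma~\ref{lem.basic}(b), we need only consider conditionings for which at most $C\epsilon^2j^2\log n=o(j/\log n)$ vertices of $U$ are not tame.
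The margins in $U$ are now independent, and by Efron's theorem, the conditional probability that all other margins are nonnegative is a nondecreasing function of them.
Harris's inequality then gives
\[
\PP\{h_v\leq y\text{ for all }v\in U\,|\,x\text{ locally optimal}\}
\leq\prod_{v\in U}\PP\{h_v\leq y\,|\,h_v\geq0\}.
\]
Since $e^{10\epsilon\sqrt{n}}=n^{o(1)}$, \eqref{eq.local} bounds the factor of each tame vertex by $n^{o(1)}w_vy$.
Every other factor is at most $1\leq n^2w_vy$.
The product is therefore at most $\prod_{v\in U}(n^{o(1)}w_vy)$.
As $\sum_vw_v\lesssim\nu$, its sum over all $U$ is at most $(n^{o(1)}\nu y)^j/j!\leq n^{-\eta j/2}$.
By \eqref{eq.first moment}, the total failure probability is at most $o(1)+\sum_{j\geq\max\{1,\bar\nu^2\}}e^{C(\nu^2+1)}n^{-\eta j/2}=o(1)$.
\end{proof}

It will be convenient to measure everything relative to a maximizer $\hat{x}$.
Put $\hat{B}:=\diag(\hat{x})B\diag(\hat{x})$, $h_v:=h_v(\hat{x})$ and $L:=\diag(h)-\hat{B}$, and note that $L1=0$.
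Let $z\in\{0,1\}^n$ indicate where $x$ differs from $\hat{x}$.
Then
\begin{equation}
\label{eq.P}
\opt(B)-x^\top Bx=4P(z),
\qquad
P(z):=\sum_vh_vz_v-z^\top\hat{B}z=z^\top Lz.
\end{equation}
We have $P(z)=P(1-z)\geq0$ on $\{0,1\}^n$, and level $k$ is tight precisely when $\pE P\geq0$ for every $\pE$ of level $k$.
We write $|z|:=\sum_vz_v$, and $z_S$ denotes the restriction of $z$ to $S$.

\section{Certificates from small blocks}

The certificates in this section treat vertices of large margin spectrally and all other vertices by enumeration in small blocks.
Enumeration is available through \textit{conditioning}.
Suppose $\pE$ has level $k$ and a decision tree reads at most $j<k$ coordinates.
For each leaf, the functional $f\mapsto\pE[1_{\text{leaf}}f]$ is nonnegative on the squares of polynomials of degree at most $k-j$.
Hence, in degrees up to $2(k-j)$, the functional $\pE$ is a convex combination of pseudo-expectations of level $k-j$, in each of which the coordinates that were read are constant.

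\begin{lemma}
\label{lem.upper}
Fix $\delta>0$.
With probability $1-o(1)$, it holds that $k^*(B)\leq n^{1-c+\delta}$ if $0<c<1$, and that $k^*(B)\leq2$ if $1<c<2$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem.basic} and~\ref{lem.margins} with $\eta$ small.
Since $\|\hat{x}\hat{x}^\top-11^\top\|\leq4\sqrt{nn_0}$, the matrix $W:=\hat{B}-\epsilon11^\top$ satisfies $\|W\|\leq4\sqrt{n}$.

First suppose $c<1$.
Put $m:=\lceil\bar\nu^2\log^5n\rceil$ and $U:=\{v:h_v<10\sqrt{n}\}$.
Sort $U$ by increasing margin and cut it into consecutive blocks $U_1,\ldots,U_{\bar{b}}$ of size $m$, the last possibly smaller.
By Lemma~\ref{lem.margins}(c),
\begin{equation}
\label{eq.blocks}
|U|\leq10\sqrt{n}\bar\nu,
\qquad
h_v\geq\frac{bm}{2\bar\nu}
\quad\text{for }v\in U_b,\ b\geq2.
\end{equation}
Furthermore, there is $\tau\asymp\sqrt{m\log n}$ such that
\begin{equation}
\label{eq.discrepancy}
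1_S^\top\hat{B}1_{S'}\leq\tau(|S|+|S'|)
\qquad
\text{for all }S,S'\text{ with }|S|\leq m.
\end{equation}
To see this, cut $S'$ into pieces of size at most $|S|$ and apply Lemma~\ref{lem.basic}(b) to each.
Let $\pE$ have level $3m+2$, which is at most $n^{1-c+\delta}$ for small $\eta$.
We will show that $\pE P\geq0$.

We start by reading $z$ on $Q_1:=U_1$.
Having read $Q_i$, split it into the two sets on which $z$ is constant.
Let $Q_{i+1}$ consist of the unread vertices $v$ such that $(\hat{B}1_S)_v>3\tau$ for one of these two sets $S$, and read $z$ there.
By \eqref{eq.discrepancy}, we have $|Q_{i+1}|\leq|Q_i|/2$.
The process therefore ends within $\log_2(2m)$ rounds, having read a set $Q$ of at most $2m$ vertices.
By conditioning, we may assume that $Q$ and $z_Q$ are constant under $\pE$.

Next, we break the symmetry between $z$ and $1-z$.
Let $R$ denote the complement of $U\cup Q$, so that $|R|=(1-o(1))n$, and put $\mu:=|z_R|/|R|$.
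Draw $o\in R$ uniformly, condition on $z_o$, and replace $z$ by $1-z$ if $z_o=1$.
Let $\pE'$ denote the resulting mixture.
Then $\pE'P=\pE P$.
The operation fixes $\mu(1-\mu)$, while on average over $o$, it replaces $\mu$ by $2\mu(1-\mu)$.
Hence
\begin{equation}
\label{eq.gauge}
\pE'[\mu(1-\mu)]=\pE'[\mu^2]=\tfrac12\pE'\mu.
\end{equation}

We now bound $P$ in three steps.
First, write $z=z_Q+z'$.
In each component of $\pE'$, the vector $z_Q$ is constant, and it satisfies $(\hat{B}z_Q)_v\leq\tau':=3\tau\log_2(2m)$ for all $v\notin Q$.
Since $\hat{x}$ is optimal, we have $P(z_Q)\geq0$, and so
\begin{equation}
\label{eq.step1}
\pE'P(z)=\pE'\big[P(z_Q)+P(z')-2z_Q^\top\hat{B}z'\big]\geq\pE'\big[P(z')-2\tau'|z'|\big].
\end{equation}

Second, let $z_b$ denote the restriction of $z'$ to $U_b$, and let $z_{>b}$ denote its restriction to $R$ and the later blocks.
Then
\[
P(z')=P(z_R)+\sum_{v\in U\setminus Q}h_vz_v-\sum_b\big(z_b^\top\hat{B}z_b+2z_b^\top\hat{B}z_{>b}\big).
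\]
By \eqref{eq.discrepancy}, it holds on the cube that
\begin{equation}
\label{eq.step2}
z_b^\top\hat{B}z_b+2z_b^\top\hat{B}z_{>b}\leq4\tau(|z_b|+|z_{>b}|).
\end{equation}
After conditioning on $z_b$, this inequality is affine, and so it also holds under $\pE'$.

Third, write $z_R=\mu1_R+u$, where $u$ is supported on $R$ and orthogonal to $1$.
Using $L1_R=-L1_{R^c}$ and $P(1_{R^c})\geq0$, we obtain for every real vector $z$ that
\begin{align*}
z_R^\top Lz_R
&=u^\top(\diag(h)-W)u+2\mu\,u^\top W1_{R^c}+\mu^2P(1_{R^c})\\
&\geq6\sqrt{n}\|u\|^2-8\sqrt{n}\cdot\sqrt{|R^c|}\,|\mu|\,\|u\|
\geq4\sqrt{n}\|u\|^2-8\sqrt{n}\,|R^c|\,\mu^2.
\end{align*}
The two ends are quadratic forms, and so the inequality between them holds under $\pE'$.
On the cube, $\|u\|^2=|R|\mu(1-\mu)$.
With \eqref{eq.gauge}, this gives $\pE'P(z_R)\geq\sqrt{n}\,\pE'|z_R|$.

Combining the three steps and recalling that $U_1\subseteq Q$, we have
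\[
\pE P
\geq\sum_{b\geq2}\sum_{v\in U_b\setminus Q}(h_v-4\tau b-2\tau')\,\pE'z_v
+(\sqrt{n}-4\tau\bar{b}-2\tau')\,\pE'|z_R|.
\]
Here $\tau\lesssim\bar\nu\log^3n$ and $\tau'\lesssim\bar\nu\log^4n$, whereas $m/\bar\nu\geq\bar\nu\log^5n$.
By \eqref{eq.blocks}, every coefficient is positive, and so $\pE P\geq0$.

Now suppose $1<c<2$, take $\eta$ small enough that $\bar\nu\to0$, and let $\pE$ have level $2$.
We repeat the argument with $m=\tau=1$, $Q=\emptyset$ and $\tau'=0$, defining $\pE'$ by substituting $z_v\oplus z_o$ for $z_v$ and averaging over $o$.
After this substitution, $z_v$, $z_vz_w$ and $z_w(1-z_v)$ are $\{0,1\}$-valued functions of degree at most $2$.
Each equals its own square, and so it has nonnegative pseudo-expectation.
This gives \eqref{eq.step2} under $\pE'$ with no conditioning.
The third step only involves squares of polynomials of degree $2$, and so it is unchanged.
Lemma~\ref{lem.margins}(c) now gives $h_v\geq b/\bar\nu$ on $U_b$ for every $b\geq1$, as well as $\bar{b}=o(\sqrt{n})$.
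Once again, all coefficients are positive.
\end{proof}

\section{Positivity from noise}

We turn to the lower bound.
Pseudo-calibration produces a candidate moment matrix by truncating a positive semidefinite function of the data to low degree.
The difficulty is that truncation can destroy positivity.
In this section, we show that noise nearly restores it.
The key is the following inequality, in which the factor $\log(1/t)$ is the source of our gain of $\log\log n$.

\begin{lemma}
\label{lem.matrix}
Take $1<r\leq2$, $0<t\leq e^{-2}$ and $Y_0,Y_1\succeq0$, and put $Y_s:=(1-s)Y_0+sY_1$.
Then
\[
\tr\big|Y_t^{1/2}-Y_0^{1/2}\big|^{2r}
\leq\frac{16t}{(r-1)\log(1/t)}\Big(\tr Y_1^r-\tr Y_0^r-r\tr\big(Y_0^{r-1}(Y_1-Y_0)\big)\Big).
\]
\end{lemma}

\begin{proof}
By continuity, we may assume $Y_0,Y_1\succ0$.
Put $X:=Y_1-Y_0$ and
\[
J(s):=\big\langle X,(Y_s\otimes I+I\otimes Y_s)^{r-2}X\big\rangle=\sum_{i,j}X_{ij}^2(y_i+y_j)^{r-2},
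\]
where the last expression is written in an eigenbasis of $Y_s$ with eigenvalues $y_i$.
For $y>y'>0$, we have
\[
\frac{y^{r-1}-y'^{\,r-1}}{y-y'}\geq(r-1)(y+y')^{r-2},
\qquad
\Big(\frac{y^{r/2}-y'^{\,r/2}}{y-y'}\Big)^2\leq y^{r-2}\leq2(y+y')^{r-2}.
\]
The divided difference formula for derivatives of matrix functions (Chapter~V in~\cite{Bhatia}) then gives
\[
\frac{d^2}{ds^2}\tr Y_s^r\geq(r-1)J(s),
\qquad
\Big\|\frac{d}{ds}Y_s^{r/2}\Big\|_F^2\leq2J(s).
\]
The matrix $Y_s/s$ is nonincreasing in $s$, and $y\mapsto y^{r-2}$ is operator nonincreasing.
Thus $s^{2-r}J(s)$ is nondecreasing, and hence so is $sJ(s)$.
It follows that
\[
\|Y_t^{r/2}-Y_0^{r/2}\|_F^2\leq\Big(\int_0^t\sqrt{2tJ(t)/s}\,ds\Big)^2=8t^2J(t).
\]
Meanwhile, by Taylor's formula, the expression in parentheses in the lemma is at least
\[
(r-1)\int_t^1(1-s)\frac{tJ(t)}{s}\,ds\geq\frac{r-1}{2}\cdot tJ(t)\log(1/t).
\]
Finally, for $X_1,X_2\succeq0$ and $0<\gamma\leq1$, every unitarily invariant norm of $X_1^\gamma-X_2^\gamma$ is at most that of $|X_1-X_2|^\gamma$; see~\cite{Ando}.
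Taking $\gamma=1/r$ and the Schatten $2r$-norm gives $\tr|Y_t^{1/2}-Y_0^{1/2}|^{2r}\leq\|Y_t^{r/2}-Y_0^{r/2}\|_F^2$, which completes the proof.
\end{proof}

Put $\Omega:=\{\pm1\}^M$, and let $g=(g_1,\ldots,g_N)$ be uniform on $\Omega^N$.
We view $g$ as an $M\times N$ matrix with columns $g_j$.
For a function $F$ of $g$, let $F^{[j]}$ denote the result of discarding all Fourier characters that involve more than $j$ columns.
Let $T$ denote the noise operator on $\Omega$ that multiplies each character of degree $m$ by $2^{-m}$.
Put
\begin{equation}
\label{eq.noise}
\ell:=\lceil\log_2(N(M+1))\rceil,
\qquad
t:=\frac{\log\ell}{512\,\ell},
\qquad
Kf:=(1-t)\E f+t\,Tf,
\end{equation}
and let $\mathcal{K}:=K^{\otimes N}$ apply this noise to every column.

\begin{lemma}
\label{lem.transfer}
Suppose $\ell\geq6$, $D\geq1$ and $d\leq2^D$.
Let $F_0$ map $\Omega^N$ to the $d\times d$ positive semidefinite matrices, and put $F:=F_0^{[2D]}$.
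Then
\[
\E\max\{0,-\lambda_{\min}(\mathcal{K}F(g))\}
\leq3\cdot2^{-D/8}\big(\E\|F(g)\|^{64\ell}\big)^{1/(64\ell)}.
\]
\end{lemma}

\begin{proof}
Put $r:=\ell/(\ell-1)$.
Since $1/t\geq\sqrt{\ell}$, the constant in Lemma~\ref{lem.matrix} is at most $1/16\leq4^{-r}$.

We first treat one column.
Let $\Pi$ be a positive semidefinite function on $\Omega$, of any dimension.
Put $Y:=\E\Pi$, $V:=((1-t)Y+t\Pi)^{1/2}$ and $\Pi':=T(V^2)-(TV)^2$.
Since $\Pi'$ is a conditional variance, we have $0\preceq\Pi'\preceq T[(V-Y^{1/2})^2]$.
The monotonicity and convexity of $\tr(\cdot)^r$, followed by Lemma~\ref{lem.matrix}, give
\[
\E\tr\Pi'^{\,r}\leq\E\tr|V-Y^{1/2}|^{2r}\leq4^{-r}(\E\tr\Pi^r-\tr Y^r).
\]
Let $\sigma\succeq0$ be the block matrix with blocks $\sigma(g,g'):=V(g)V(g')/|\Omega|$ for $g,g'\in\Omega$.
Its nonzero eigenvalues are those of $\E V^2=Y$.
Viewing $T$ as a symmetric matrix that acts on the block index, we conclude that
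\begin{equation}
\label{eq.one column}
K\Pi(g)=|\Omega|\cdot(T\sigma T)(g,g)+\Pi'(g),
\qquad
\tr\sigma^r+4^r\,\E\tr\Pi'^{\,r}\leq\E\tr\Pi^r.
\end{equation}

Now let $\Pi$ be a $d\times d$ positive semidefinite function on $\Omega^N$ with $\tr\Pi\leq1$.
Apply \eqref{eq.one column} to the first column, for each value of the other columns.
This produces positive semidefinite functions $\sigma$ and $\Pi'(g_1)$ of the other columns.
The identity in \eqref{eq.one column} is linear in $\sigma$ and $\Pi'$, and so we may apply $K$ to the second column and decompose each of these functions in the same way.
After $N$ steps, we have for each $S\subseteq[N]$ a positive semidefinite matrix $\sigma_S$ on $\mathbb{R}^d\otimes(\mathbb{R}^\Omega)^{\otimes S^c}$, depending on $g_S$, such that
\[
\mathcal{K}\Pi(g)=\sum_S|\Omega|^{|S^c|}\big(T^{\otimes S^c}\sigma_ST^{\otimes S^c}\big)(g_{S^c},g_{S^c}),
\qquad
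\sum_S4^{r|S|}\,\E\tr\sigma_S^r\leq1.
\]
Let $Q_S(g)$ denote the block row of $|\Omega|^{|S^c|/2}T^{\otimes S^c}\sigma_S^{1/2}$ indexed by $g_{S^c}$.
Then $\mathcal{K}\Pi=\sum_SQ_SQ_S^\top$, and in particular, $\sum_S\|Q_S\|_F^2\leq1$ pointwise.

Next, we truncate.
Expand $Q_S$ in the characters $\alpha$ of $g_{S^c}$, and write $Q_S=Q_S^{\mathrm{lo}}+Q_S^{\mathrm{hi}}$, where $Q_S^{\mathrm{hi}}$ collects the terms with $|S|+|\alpha|>D$.
By Parseval's identity, $\E\|Q_S^{\mathrm{hi}}\|_F^2=\E\tr(\sigma_S(I_d\otimes\Lambda_S))$, where $\Lambda_S$ has eigenvalue $4^{-|\alpha|}$ on these characters and $0$ on the others.
H\"older's inequality with exponents $r$ and $\ell$ gives
\begin{align*}
\sum_S\E\|Q_S^{\mathrm{hi}}\|_F^2
&\leq\bigg(d\sum_{|S|+|\alpha|>D}4^{-\ell(|S|+|\alpha|)}\bigg)^{1/\ell}\\
&\leq\Big(d\cdot2^{-\ell D}(1+2^{-\ell})^{N(M+1)}\Big)^{1/\ell}
\leq(ed)^{1/\ell}2^{-D}
\leq2^{-D/2}.
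\end{align*}
Put $\Sigma:=\sum_SQ_S^{\mathrm{lo}}(Q_S^{\mathrm{lo}})^\top$, and let $\Delta(g)$ denote the trace norm of $\mathcal{K}\Pi(g)-\Sigma(g)$.
By Cauchy--Schwarz, $\E\Delta\leq3\cdot2^{-D/4}$.
For fixed $g_S$, the function $Q_S^{\mathrm{lo}}$ has degree at most $D$ and mean square norm at most $1$, and so Bonami's inequality (Chapter~9 in~\cite{ODonnell}) gives $\E\|Q_S^{\mathrm{lo}}\|_F^4\leq9^D$.
Since $Q_S^{\mathrm{lo}}=0$ for $|S|>D$, it follows that $\|\Delta\|_{L^2}\leq1+3^D(N+1)^D\leq2^{2\ell D}$.
We interpolate between $L^1$ and $L^2$, with weight $1/(32\ell)$ on the latter.
This shows that $\Delta$ has norm at most $3\cdot2^{-D/8}$ in the dual of $L^{64\ell}$.

Finally, $\Sigma\succeq0$ and $\Sigma=\Sigma^{[2D]}$, and so $\E\tr(F\Sigma)=\E\tr(F_0\Sigma)\geq0$.
Since $\mathcal{K}$ is self-adjoint,
\[
\E\tr(\Pi\cdot\mathcal{K}F)=\E\tr(F\cdot\mathcal{K}\Pi)\geq-\E[\|F\|\Delta].
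\]
To finish, let $\Pi(g)$ project onto a bottom eigenvector of $\mathcal{K}F(g)$ when its eigenvalue is negative, let $\Pi(g)=0$ otherwise, and apply H\"older's inequality.
\end{proof}

\section{Pseudo-expectations for a random block}

In our application, $g$ will be the block of $\hat{B}$ between $M$ vertices of the core and $N$ vertices of larger margin.
A vector $s$ relabels the former, and $z$ indicates which of the latter we flip, at a price of $a_j\sqrt{M}/2$ for the $j$th.
The next lemma shows that the hierarchy can make a profit from this trade up to a nearly linear level.

\begin{lemma}
\label{lem.block}
Fix $\theta\in(0,1/100)$.
There is a constant $C_2$ such that the following holds for all large $M$.
Take $M\leq N\leq M^{1+4\theta}$ and $a_1,\ldots,a_N\in[M^{2\theta},M^{4\theta}]$, and draw $g$ uniformly from $\{\pm1\}^{M\times N}$.
With probability at least $1-\exp(-NM^{1/8})$, there is a pseudo-expectation of level $k:=\lfloor M^{1-90\theta}\rfloor$ on $(s,z)\in\{\pm1\}^M\times\{0,1\}^N$ such that
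\begin{equation}
\label{eq.profit}
\pE\bigg[s^\top gz-\frac{\sqrt{M}}{2}\sum_{j=1}^Na_jz_j\bigg]
\geq\Gamma:=\frac{1}{C_2}\cdot\frac{\log\log M}{\log M}\cdot\sum_{j=1}^N\frac{\sqrt{M}}{a_j}.
\end{equation}
\end{lemma}

The proof has three parts.
We first construct a pseudo-expectation for $s$ alone, under which a few of the quantities
\[
u_j(s):=\frac{\langle g_j,s\rangle}{a_j\sqrt{M}}
\]
are close to $\pm1$.
We then flip the vertices for which $u_j$ is close to $1$ by a randomized rule.
(Including $z$ in the first part would cost a second factor of $t$, which we cannot afford.)
Finally, we boost the success probability by concentration.
Throughout this section, we keep the hypotheses of Lemma~\ref{lem.block}, define $\ell$, $t$ and $\mathcal{K}$ by \eqref{eq.noise}, and put
\[
D:=\lfloor M^{1-41\theta}\rfloor,
\qquad
k_1:=\lfloor M^{1-42\theta}\rfloor.
\]

We start with the planted model.
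For $w\in\Omega$, put $y:=\sum_iw_i/\sqrt{M}$, and consider two probability densities with respect to the uniform measure:
\[
b(w):=\frac{(y^2-5)^2}{\E(y^2-5)^2},
\qquad
b_a(w):=\frac12\sum_{\pm}\prod_{i=1}^M\Big(1\pm\frac{2a}{\sqrt{M}}w_i\Big).
\]
Both are even and invariant under permutations.
Under $b$, the mean of $y^2$ is $10/18+o(1)$, and so each Fourier coefficient of $b$ of degree $2$ equals $-(4/9+o(1))/M$.
For $b_a$, these coefficients equal $4a^2/M$.
Hence there is $\pi_j\asymp a_j^{-2}$ such that the density
\[
f_j:=(1-\pi_j)b+\pi_jb_{a_j}
\]
has no Fourier terms of degree $1$, $2$ or $3$.
Since $b$ has degree $4$ and bounded $L^2$ norm, the common coefficient $\hat{f}_j(m)$ of degree $m$ satisfies $\hat{f}_j(m)^2\leq(Ca_j^2/M)^m$.
With $s$ uniform on $\Omega$ and $\circ$ denoting the entrywise product, define
\[
\Theta_s(g):=\prod_{j=1}^Nf_j(g_j\circ s),
\qquad
\mathcal{L}_g[\phi]:=\E_s\big[\phi(s)\cdot\mathcal{K}\Theta_s^{[2D]}(g)\big].
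\]
The estimate behind the next lemma is a low-degree calculation of the kind found in~\cite{MaoW}.

\begin{lemma}
\label{lem.calibration}
It holds that $\E_g\mathcal{L}_g[1]^2\lesssim1$ and $\E_g\|\mathcal{L}_g[ss^\top]\|_F^2\lesssim M$.
Furthermore, there is $\lambda(g)\geq0$ with $\E\lambda\leq2^{-D/10}$ such that $\mathcal{M}_g:=\mathcal{L}_g+\lambda(g)\E_s$ is nonnegative on the squares of polynomials of degree at most $k_1$.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ multiply each character of degree $m$ by $(64\ell)^{m/2}$.
By hypercontractivity (Chapter~9 in~\cite{ODonnell}), we have $\|f\|_{L^{64\ell}}\leq\|\mathcal{A}f\|_{L^2}$.
For $s,s'\in\Omega$,
\[
\big\langle\mathcal{A}\Theta_s^{[2D]},\mathcal{A}\Theta_{s'}^{[2D]}\big\rangle=\sum_{\substack{S\subseteq[N]\\|S|\leq2D}}\prod_{j\in S}\gamma_j,
\qquad
|\gamma_j|\leq\sum_{m\geq4}\Big(\frac{A}{M}\Big)^m|e_m(s\circ s')|,
\]
where $A:=M^{9\theta}$ and $e_m$ is the $m$th elementary symmetric polynomial.
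The same holds with $\mathcal{K}$ in place of $\mathcal{A}$.

Put $Z:=|\langle s,s'\rangle|+\sqrt{M}$ and $\kappa:=AZ/M$.
For complex $\zeta$, we have $|\prod_i(1+\zeta s_is_i')|\leq\exp(|\zeta|Z+|\zeta|^2Z^2/2)$.
Cauchy's estimate on the circle $|\zeta|=(2\kappa+1)/Z$ then gives
\[
|\gamma_j|\leq Ce^{C\kappa^2}\sum_{m\geq4}\Big(\frac{\kappa}{2\kappa+1}\Big)^m\leq C\kappa^4e^{C\kappa^2}.
\]
For independent uniform $s$ and $s'$, the variable $\xi:=Z^2/M\geq1$ satisfies $\E e^{\xi/8}\lesssim1$, and so $\E[\xi^{2i+1}e^{\xi/32}]\leq C^{i+1}(2i)!$.
Since $\kappa^2=A^2\xi/M$ and $DA^2=o(M)$, we obtain
\[
\E\bigg[\xi\sum_{|S|\leq2D}\prod_{j\in S}|\gamma_j|\bigg]
\leq\sum_{i\leq2D}\frac{1}{i!}\Big(\frac{CNA^4}{M^2}\Big)^i\E\big[\xi^{2i+1}e^{\xi/32}\big]
\lesssim\sum_{i\leq2D}\Big(\frac{CNA^4D}{M^2}\Big)^i
\lesssim1,
\]
where the last step uses $NA^4D\leq M^{2-\theta}$.
As $1\leq\xi$ and $\langle s,s'\rangle^2\leq M\xi$, this proves the first two claims.
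It also shows that $\|\E_s[\phi(s)\Theta_s^{[2D]}]\|_{L^{64\ell}}\lesssim1$ whenever $|\phi|\leq1$.

Let $\chi(s)$ be the vector of monomials of degree at most $k_1$.
Its dimension is $d\leq(M+1)^{k_1}=2^{o(D)}$.
Apply Lemma~\ref{lem.transfer} to $F_0:=\E_s[\chi\chi^\top\Theta_s]$.
Summing over entries bounds the $L^{64\ell}$ norm of $\|F\|$ by $Cd^2$.
Since $\mathcal{K}F(g)=\mathcal{L}_g[\chi\chi^\top]$ and $\E_s\chi\chi^\top=I$, we may take $\lambda(g):=\max\{0,-\lambda_{\min}(\mathcal{K}F(g))\}$.
\end{proof}

Next, we round.
Given $s$, draw the bits $z_j$ independently with
\[
\PP\{z_j=1\,|\,s\}=\psi(u_j(s)),
\qquad
\psi(u):=\tfrac12(1+\sin u)\sin^4u.
\]
These probabilities are not of low degree in $s$.
To control the error, we use the submultiplicative norm $\|\phi\|_\star:=\sum_\alpha2^{|\alpha|}|\hat\phi(\alpha)|$, which satisfies
\begin{equation}
\label{eq.wiener}
\big\|e^{i\langle w,s\rangle}\big\|_\star\leq\prod_{l=1}^M(1+2|w_l|)\leq e^{2\|w\|_1}
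\qquad(w\in\mathbb{R}^M).
\end{equation}
We write $\phi^{\leq m}$ for the part of $\phi$ of degree at most $m$ in $s$.

\begin{lemma}
\label{lem.rounding}
Suppose $\|g\|\lesssim\sqrt{N}$, and let $\pE$ be a pseudo-expectation of level $k_1$ on $s$.
Put $\pE_0f:=\pE[(\E[f\,|\,s])^{\leq2k_1}]$.
Then there is a true expectation $\E_1$ on $(s,z)$ such that $\pE_0+2^{-k_1/2}\E_1$ is nonnegative on the squares of polynomials of degree at most $k$.
\end{lemma}

\begin{proof}
For each $j$, introduce three conditionally independent signs with means $\cos2u_j$, $\cos2u_j$ and $\sin u_j$.
Let $z_j$ indicate that they equal $(-1,-1,1)$; this has the required law.
Denote the $3N$ signs by $\omega_l$, and let $\E_1$ be uniform on $(s,\omega)$.
It suffices to show that $\pE_0f^2\geq-2^{-k_1/2}$ for every multilinear $f(s,\omega)$ of degree at most $3k$ with $\E_1f^2=1$.

Given $s$, the sign $\omega_l$ has mean $m_l(s)$ and variance $v_l(s)^2$, where $m_l$ and $v_l$ are sines or cosines of $u_j$ or $2u_j$.
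Expanding $f$ about the mean gives
\[
\E[f^2\,|\,s]=\sum_{|I|\leq3k}f_I(s)^2,
\qquad
f_I(s):=(\partial_If)(s,m(s))\prod_{l\in I}v_l(s).
\]
Each $f_I$ is a linear combination, with coefficients of total absolute value $N^{O(k)}$, of functions $s^\alpha e^{i\langle w,s\rangle}$.
Here $|\alpha|\leq3k$ and $w=g\beta/\sqrt{M}$, where $\beta$ has at most $3k$ nonzero entries, each at most $5$ in absolute value.
Thus $\|w\|_1\leq\|g\beta\|\lesssim\sqrt{Nk}=o(k_1)$, and \eqref{eq.wiener} gives $\|f_I\|_\star\leq2^{o(k_1)}$.
Consequently, the Fourier coefficients of $f_I^2-(f_I^{\leq k_1})^2$ have total absolute value at most $2^{-k_1+o(k_1)}$.
We have $\pE(f_I^{\leq k_1})^2\geq0$, and $|\pE s^\alpha|\leq1$ for $|\alpha|\leq2k_1$.
Summing over the $2^{o(k_1)}$ sets $I$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.block}]
The conditional expectation given $s$ of the objective in \eqref{eq.profit} is
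\[
\Phi_g(s):=\sqrt{M}\sum_{j=1}^Na_j\big(u_j-\tfrac12\big)\psi(u_j).
\]
By \eqref{eq.wiener}, we have $\|\Phi_g\|_\star\leq e^{C\sqrt{M}}$.
Since $\sqrt{M}=o(k_1)$, the truncation $\Phi_g':=\Phi_g^{\leq2k_1}$ differs from $\Phi_g$ by $o(1)$ uniformly.
Each summand of $\Phi'_g$ depends on a single column.
Therefore, up to $o(1)$, the quantity $\E_g\mathcal{M}_g[\Phi_g']$ equals the mean of $\Phi_g(s)$ when each $g_j\circ s$ has density
\[
Kf_j=(1-t)+t(1-\pi_j)Tb+t\pi_jTb_{a_j}.
\]
The first two terms have bounded $L^2$ norm, and $\psi(u)\leq u^4$.
They therefore contribute $O(a_j^{-4})$ to the mean of $(u_j-\frac12)\psi(u_j)$.
Under $Tb_{a_j}$, the variable $u_j$ is a uniform sign plus an error of variance at most $a_j^{-2}$.
The last term thus contributes
\[
t\pi_j\cdot\Big(\tfrac12\big(\sin1-\tfrac12\big)\sin^41+o(1)\Big)\asymp\frac{t}{a_j^2},
\]
which dominates.
As $t\asymp(\log\log M)/\log M$, we may choose $C_2$ so that $\E_g\mathcal{M}_g[\Phi_g']\geq8\Gamma$.

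Now consider the random variable
\[
X:=\mathcal{M}_g[\Phi_g']-4\Gamma\,\mathcal{M}_g[1]-\Gamma M^{-2/3}\|\mathcal{M}_g[ss^\top]\|_F.
\]
Since $\E\mathcal{L}_g[1]=1$, Lemma~\ref{lem.calibration} gives $\E X\geq3\Gamma\geq1$.
Positivity gives $|\mathcal{M}_g[s^\alpha]|\leq\mathcal{M}_g[1]$ for $|\alpha|\leq2k_1$, and so $X\leq e^{C\sqrt{M}}\mathcal{M}_g[1]$.
By Cauchy--Schwarz,
\[
1\leq e^{C\sqrt{M}}\big(C\,\PP\{X>0\}^{1/2}+2^{-D/10}\big),
\]
and hence $\PP\{X>0\}\geq e^{-C\sqrt{M}}$.
We also have $\|g\|\lesssim\sqrt{N}$ with probability at least $1-2e^{-N}$ (Section~4.4 in~\cite{Vershynin}).
Both events therefore occur together with probability at least $e^{-C\sqrt{M}}$.

When they do, $\mathcal{M}_g[1]>0$, and we apply Lemma~\ref{lem.rounding} to $\pE:=\mathcal{M}_g/\mathcal{M}_g[1]$.
After normalizing, we obtain a pseudo-expectation $\pE'$ of level $k$ on $(s,z)$ whose objective value is $\pE\Phi_g'+o(1)\geq3\Gamma$.
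This value is also at most $\|g\|\sqrt{MN}\leq M^{5\theta}\Gamma$.
Since $X>0$, it follows that $\|\pE ss^\top\|_F\leq2M^{2/3+5\theta}$, and hence $\|\pE'ss^\top\|\leq M^{3/4}$.
Cauchy--Schwarz then gives $\|\pE'[z_js]\|^2\leq M^{3/4}$ for each $j$, so that
\begin{equation}
\label{eq.frobenius}
\|\pE'[sz^\top]\|_F^2\leq NM^{3/4}.
\end{equation}

For a real matrix $g$, let $\Psi(g)$ denote the largest value of the left-hand side of \eqref{eq.profit} over pseudo-expectations of level $k$ that satisfy \eqref{eq.frobenius}.
Then $\Psi$ is convex and $(NM^{3/4})^{1/2}$-Lipschitz in the Frobenius norm, and we have shown that $\PP\{\Psi\geq3\Gamma\}\geq e^{-C\sqrt{M}}$.
Talagrand's inequality~\cite{Talagrand} states that $\PP\{g\in\mathcal{C}\}\cdot\PP\{\operatorname{dist}(g,\mathcal{C})\geq u\}\leq e^{-u^2/16}$ for every convex set $\mathcal{C}$.
Taking $\mathcal{C}=\{\Psi\leq\Gamma\}$ and using $\Gamma^2\geq N^2M^{1-9\theta}$, we conclude that
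\[
\PP\{\Psi\leq\Gamma\}\leq\exp\big(C\sqrt{M}-\tfrac14NM^{1/4-9\theta}\big)\leq\exp(-NM^{1/8}).
\qedhere
\]
\end{proof}

\section{Main result}

We now combine the margin counts, the certificates and the pseudo-expectations.

\begin{theorem}[main result]
\label{thm.main}
Fix $c>0$ and $\delta>0$.
For any $n_1+n_2=n$, draw $G\sim\mathsf{SBM}(n_1,n_2,p,q)$ with $p$ and $q$ as in \eqref{eq.model}, and let $k^*(B)$ denote the first level of the sum-of-squares hierarchy that is tight for \eqref{eq.mle}.
Then the following hold with probability $1-o(1)$:
\begin{itemize}
\item[(a)]
If $c>2$, then $k^*(B)=1$.
\item[(b)]
If $1<c<2$, then $k^*(B)=2$.
\item[(c)]
If $0<c<1$, then
\[
n^{1-c-\delta}\leq k^*(B)\leq n^{1-c+\delta}.
\]
Moreover, every level $k\leq n^{1-c-\delta}$ has $\sos_k(B)\geq\opt(B)+n^{3(1-c)/2}/\log^2n$.
\end{itemize}
\end{theorem}

For the lower bound in (c), the block to which we apply Lemma~\ref{lem.block} depends on the maximizer, and hence on all of $B$.
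This is harmless, because the failure probability in that lemma is small enough for a union bound over every possible block.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Part (a) is known~\cite{Bandeira}, and we recall the short argument.
By Hoeffding's inequality, each margin of the all-ones vector is below $10\sqrt{n}$ with probability at most $n^{-c/2+o(1)}=o(1/n)$.
If none is, then Lemma~\ref{lem.basic}(a) shows that $\diag(B1)-B$ is positive on the orthogonal complement of $1$.
This matrix annihilates $1$, and so it is positive semidefinite and level $1$ is tight.

For (b), by Lemma~\ref{lem.upper}, it remains to rule out level $1$.
For $w\in\mathbb{R}^n$ and small $\gamma$, the matrix with entries $\hat{x}_u\hat{x}_v\cos(\gamma(w_u-w_v))$ is feasible in \eqref{eq.sdp}, and its value is $\opt(B)-\gamma^2w^\top Lw+O(\gamma^4)$.
Tightness would therefore imply $L\succeq0$, and hence
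\[
n-1\leq\|Le_v\|^2\leq\|L\|\cdot h_v
\]
for every $v$.
By Lemma~\ref{lem.margins}(a), we have $|S(\hat{x})|=o(\sqrt{n})$.
Since the row sums of $B$ are $O(\sqrt{n\log n})$ with probability $1-o(1)$, so are all margins, and then $\|L\|\lesssim\sqrt{n\log n}$.
On the other hand, Lemma~\ref{lem.margins}(b) provides a vertex with $h_v\leq n^{c/4}$.
This is a contradiction, since $c<2$.

For (c), the upper bound is Lemma~\ref{lem.upper}.
For the lower bound, fix a positive $\theta<\frac{1}{100}\min\{c,\delta\}$ and put
\[
M:=\Big\lfloor\frac{\nu^2}{\log^2n}\Big\rfloor,
\qquad
y_i:=2^i\nu M^{2\theta},
\qquad
N_i:=\Big\lceil\frac{\nu y_i}{4C_0}\Big\rceil,
\qquad
1\leq i\leq\theta\log_2M.
\]
Put $N:=\sum_iN_i\asymp\nu^2M^{3\theta}$, and let the list $a_1,\ldots,a_N$ consist of $N_i$ copies of $6y_i/\sqrt{M}$ for each $i$.
These deterministic parameters satisfy the hypotheses of Lemma~\ref{lem.block}.
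The level in that lemma is at least $\lfloor n^{1-c-\delta}\rfloor$, and
\begin{equation}
\label{eq.gain}
\Gamma\asymp\frac{\log\log M}{\log M}\sum_i\frac{MN_i}{y_i}\asymp M\nu\log\log n.
\end{equation}

Fix disjoint ordered sets of $M$ and $N$ vertices, together with a sign for each of these vertices.
The corresponding signed block of $B$ has independent entries with means $\pm\epsilon$.
Its density with respect to the uniform measure has second moment $(1+\epsilon^2)^{MN}\leq e^N$.
By Cauchy--Schwarz, this block violates the conclusion of Lemma~\ref{lem.block} with probability at most $\exp(\frac12N-\frac12NM^{1/8})$.
There are at most $(2n)^{2N}$ choices of sets and signs.
Hence, with probability $1-o(1)$, all of these blocks satisfy the conclusion.
We assume this, along with the conclusions of Lemmas~\ref{lem.basic} and~\ref{lem.margins}.

Now we choose the block.
By Lemma~\ref{lem.margins}(b), there is a set $U$ of $M$ vertices with margin at most $2C_0\nu$.
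By Lemma~\ref{lem.basic}(b), fewer than $M$ vertices $v$ have $|(\hat{B}1_U)_v|>y_1$; we discard these.
Each $y_i$ lies in the range covered by Lemma~\ref{lem.margins}(b), and so at least $\nu y_i/C_0$ vertices have margin at most $y_i$.
This exceeds $2M+N_1+\cdots+N_i$.
We may therefore greedily choose disjoint sets $H_i$ of $N_i$ vertices with margin at most $y_i$, avoiding $U$ and the discarded vertices.
Put $H:=\bigcup_iH_i$.

Let $g$ be the $U\times H$ block of $\hat{B}$, and take the pseudo-expectation on $(s,z_H)$ from Lemma~\ref{lem.block}.
Extend it to all of $z$ by putting $z_U:=(1+s)/2$ and $z_v:=0$ outside of $U\cup H$.
Then \eqref{eq.P} reads
\[
P(z)=\Big(\sum_{v\in U}h_vz_v-z_U^\top\hat{B}z_U\Big)
+\Big(\sum_{v\in H}\big(h_v-(\hat{B}1_U)_v\big)z_v-z_H^\top\hat{B}z_H\Big)
-s^\top gz_H.
\]
By Lemma~\ref{lem.basic}(b), the $U\times U$ block of $\hat{B}$ has norm $o(\nu)$, and the $H\times H$ block has norm $O(\nu M^{3\theta/2}\sqrt{\log n})\leq y_1$.
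The first group of terms thus has pseudo-expectation $O(M\nu)$.
The second has pseudo-expectation at most
\[
\sum_i\sum_{v\in H_i}3y_i\,\pE z_v=\frac{\sqrt{M}}{2}\sum_{j=1}^Na_j\,\pE z_j.
\]
By \eqref{eq.profit} and \eqref{eq.gain}, we conclude that $\pE P\leq CM\nu-\Gamma\leq-M\nu$ for large $n$.
It follows from \eqref{eq.P} that $\pE[x^\top Bx]\geq\opt(B)+4M\nu\geq\opt(B)+\nu^3/\log^2n$, as desired.
\end{proof}

\section{Discussion}

We determined the exponent of the smallest tight sum-of-squares relaxation of \eqref{eq.mle} under the model \eqref{eq.model}.
In this setting, the principle proposed in~\cite{MixonX} holds in a strong form.
For $0<c<1$, every increase in the signal strength permits a smaller exponent, and every decrease forces a larger one.
The degree becomes bounded above $c=1$, which is half of the exact recovery threshold.

Several questions remain.
First, we assumed $p+q=1$, and we did not impose the constraint $1^\top x=0$ of minimum bisection.
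We expect the same exponent for other constant densities and for balanced cuts, but we have not proved this.
Second, our lower bound concerns the sum-of-squares hierarchy.
Lemma~\ref{lem.transfer} applies to arbitrary positive semidefinite functions, whereas Lemma~\ref{lem.rounding} and the union bound over blocks use the structure of the hierarchy.
It would be interesting to know whether every semidefinite relaxation of the cut polytope needs size $\exp(n^{1-c-o(1)})$ in order to be tight on these instances.
Third, the lower bound is about certifying the optimum, and it does not exclude a fast heuristic that finds the maximizer without proof.
Finally, we did not treat the critical values $c=1$ and $c=2$.
Near $c=1$, one might expect to see each fixed level of the hierarchy become tight in turn.

\end{document}
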